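# The size–quality trade-off of core problems for the set covering problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Large instances of the set covering problem (SCP) are usually attacked through a *core*, a small set of columns that is selected quickly and then searched intensively. We determine, up to a lower-order term, how the worst-case quality of a core depends on its size. Consider instances with $m$ rows in which every column covers at most $t$ rows, and let $s\le t$ be constants. We show the following. (1) At most $m+m^s$ columns, selected in polynomial time, always contain a cover within a factor $2+\ln(t/s)$ of the optimum. (2) Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no polynomial-time rule that selects $O(m^s)$ columns attains the factor $\ln(t/s)-C\ln\ln(t/s)$, even for unit costs. Here $C$ is an absolute constant and $t/s$ is sufficiently large. (3) The same lower bound holds for randomized polynomial-time algorithms that consult a solver of unlimited power in any number of rounds, if they send it $O(m^s\log m)$ bits in total.

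*Keywords:* Set covering problem; Core problem; Lagrangian relaxation; Lossy kernelization; Hardness of approximation

## 1. Introduction

### 1.1. Problem definition and historical background

An instance of SCP consists of rows $M=\{1,\dots,m\}$ and columns $S_j\subseteq M$ with costs $c_j>0$, for $j\in N=\{1,\dots,n\}$. A *cover* is a family of columns whose union is $M$, and OPT is the least cost of a cover. We write $t$-SCP when $|S_j|\le t$ for all $j$.

In crew scheduling, the columns are short and vastly outnumber the rows. The successful heuristics of Caprara et al. [5], Ceria et al. [6] and Yagiura et al. [26] therefore work on a core chosen by Lagrangian relative costs. In [26], a 3-flip local search runs on the core, and its solutions determine which columns are added next. Those authors regard the reduction as essential for instances with a million columns.

This raises a basic question. Suppose that the core could be solved exactly. How much can the selection of the core lose, and how much can be recovered by a larger core, a better rule, or feedback from the solver?

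The two extreme cases are understood. Without a solver, the greedy method has ratio $1+\ln t$ [8], and ratio $\ln t-O(\ln\ln t)$ is NP-hard, by Trevisan's refinement [25] of Feige's theorem [16]. This says nothing about cores, since a core may contain a good cover that is hard to find. If no loss is allowed, $O(m^t)$ columns trivially suffice, and Dell and Marx [10] showed that the exponent cannot be lowered for $t\ge3$ unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. Their theorem does not cover approximation.

The intermediate range belongs to lossy kernelization, introduced by Lokshtanov et al. [21]. They excluded constant-ratio compression of SCP to size polynomial in $m$ when the column size is unbounded. Fomin et al. [17] gave lossy kernels and multi-round protocols for the transposed problem, in which every row lies in few columns, and related them to Ruzsa–Szemerédi graphs. For bounded $t$ we know of no earlier superlinear lower bound on approximate size reduction.

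### 1.2. General ideas for the proofs

We show that ratio $\rho$ requires about $m^{te^{-\rho}}$ columns, up to a factor polynomial in $\rho$ in the exponent. The upper bound is short, and most of the paper concerns the lower bound.

We pack far more than $m^s$ Boolean formulas into one instance with $m$ rows. Each formula contributes its own columns, and a small cover exists only if some formula is satisfiable. The difficulty is that a cover may mix columns of different formulas. For columns of bounded size this is a serious danger, because an evenly spread family of columns with small codegrees has a nearly perfect cover [24].

Two devices prevent mixing. First, every column is a union of small *pieces*, and the rows force any small cover to contain many pieces that agree with a single word of a certain code. Second, the code is chosen so that a word belonging to one formula agrees with only a small fraction of the pieces in *every* column of *every* other formula.

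### 1.3. Outline of the paper

Section 2 constructs the core. Section 3 reduces the lower bound to a statement about packing formulas. Section 4 describes the code, Section 5 shows how its words are checked and recovered, and Section 6 assembles the reduction. The lemmas are proved in the appendices.

### 1.4. Theoretical results

**Theorem 1.** *Let $1\le s\le t$ be integers, with $s$ fixed. For every instance of $t$-SCP, one can select in deterministic polynomial time at most $m+m^s$ columns that contain a cover of cost at most $(2+\ln(t/s))\,\mathrm{OPT}$.*

The lower bound allows much more than the selection of columns. Following Dell and van Melkebeek [11], but allowing randomization, we define a *reduction scheme* to be a randomized polynomial-time algorithm that exchanges messages with a *solver*. The solver has unlimited computing power, and each of its answers is a function of the messages it has received so far.

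The *volume* of a scheme is the worst-case total number of bits sent to the solver. The scheme has *ratio* $\rho$ if it outputs a cover of cost at most $\rho\,\mathrm{OPT}$ with probability at least $2/3$. For fixed $t$, a unit-cost core of $O(m^s)$ columns gives a scheme of volume $O(m^s\log m)$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Fix a real $\rho\ge2$ and positive integers $s,t$ with $t\ge s\,e^\rho\rho^C$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, unit-cost $t$-SCP has no reduction scheme with ratio $\rho$ and volume $O(m^s\log m)$.*

Let $\rho^*(t,s)$ be the infimum of the ratios attainable for unit-cost $t$-SCP with volume $O(m^s\log m)$. Taking $\rho=\ln(t/s)-C\ln\ln(t/s)$ in Theorem 2 gives the following.

**Corollary 1.** *If $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$ and $t/s$ exceeds an absolute constant, then*

$$\ln(t/s)-C\ln\ln(t/s)\ \le\ \rho^*(t,s)\ \le\ \ln(t/s)+2 .$$

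Under the same assumption, every fixed ratio requires $m^{\Omega(t)}$ columns for large $t$. Thus the bound of [10] survives any constant-factor loss, up to a constant factor in the exponent. At the other end, the $2m$ columns given by $s=1$ are asymptotically as good as any core of $m^{t^{o(1)}}$ columns.

## 2. Lagrangian relaxation and the construction of a core

Let $\boldsymbol x$ be a basic optimal solution of

$$\min\Big\{\sum_{j\in N}c_jx_j\ \Big|\ \sum_{j:\,i\in S_j}x_j\ge1\ \ (i\in M),\ \ \boldsymbol x\ge\boldsymbol 0\Big\}.$$

It has at most $m$ positive components. Their columns have relative cost zero when an optimal dual solution is used as the Lagrangian multiplier vector.

**Algorithm CORE($s$)**

**Step 1** Compute $\boldsymbol x$ and let $N_{\rm core}:=\{j\mid x_j>0\}$.

**Step 2** For every nonempty set $Q$ of at most $s$ rows that lies in some column, add to $N_{\rm core}$ a cheapest column containing $Q$.

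**Step 3** Output $N_{\rm core}$.

The analysis is randomized rounding with alteration. A similar division of work between approximate and exact methods appears in [9].

**Proof of Theorem 1.** Step 2 takes polynomial time and adds at most $m^s$ columns. Put $\lambda=\ln(t/s)$, and choose each column $j$ independently with probability $1-e^{-\lambda x_j}$. The chosen columns lie in the core and have expected cost at most $\lambda\,\mathrm{OPT}$. Each row remains uncovered with probability at most $e^{-\lambda}=s/t$.

Fix an optimal cover, and suppose that its column $S_j$ has $n_j$ uncovered rows. By Step 2, these rows can be covered by $\lceil n_j/s\rceil\le1+n_j/s$ core columns, each of cost at most $c_j$. Since $\mathrm E\,n_j\le s$, all these repairs have expected cost at most $2\,\mathrm{OPT}$. □

## 3. Size reduction and disjunctions of formulas

Formulas are encoded as binary strings, with padding allowed. A malformed string counts as unsatisfiable.

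**Lemma 1.** *Let $T=T(\ell)\to\infty$ be polynomially bounded. Suppose that a randomized polynomial-time algorithm sends $o(T)$ bits to a solver and decides, with error probability at most $1/3$, whether one of $T$ given formulas of length $\ell$ is satisfiable. Then $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.*

**Proof.** See Appendix A. □

The deterministic case is due to Fortnow and Santhanam [18] and Dell and van Melkebeek [11]. The randomized one-message case is due to Drucker [15], whose argument we adapt.

**Proposition 1.** *There is an absolute constant $C$ such that the following holds for every fixed $\rho\ge2$ and integer $s\ge1$. For some polynomially bounded $T(\ell)\to\infty$, a deterministic polynomial-time algorithm maps $T$ formulas of sufficiently large length $\ell$ to an integer $K$ and a family of columns on $m$ rows such that:*

1. *every column has at most $s\,e^\rho\rho^C$ rows, and $m^s\log m=o(T)$;*
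2. *if some formula is satisfiable, there is a cover with at most $K$ columns;*
3. *otherwise, there is no cover with at most $\rho K$ columns.*

The proposition is proved in Section 6.

**Proof of Theorem 2.** Apply Proposition 1 to the given formulas. If some row lies in no column, answer "no". Otherwise run the scheme, and answer "yes" exactly when it returns a cover with at most $\rho K$ columns. This algorithm satisfies the hypothesis of Lemma 1. □

## 4. A code whose words can be told apart locally

Fix a prime $p\ge7$ and an integer $h\ge1$, and let $\ell$ be large in terms of them. Let $q$ be the least power of two with $q\ge\ell$, and let $I$ be the set of polynomials over $\mathbb F_q$ of degree less than $h$. The $q^h$ members of $I$ will index the formulas. Put $d=hp^3$, and write $[d]=\{1,\dots,d\}$.

**Lemma 2.** *In time polynomial in $\ell$ one can construct*

- *a set $\Omega$ of positions with $q^3\le|\Omega|\le q^6$;*
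- *a circuit of size $q^{O(1)}$, with an absolute exponent, that maps $(f,\psi)\in I\times\{0,1\}^\ell$ to a word $W(f,\psi):\Omega\to\mathbb F_p^4$;*
- *permutations $\pi_{f,a}$ of $\Omega$, for $f\in I$ and $a\in[d]$,*

*with the following properties.*

1. *If $f\ne f'$, then for all $\psi,\psi'$ and every $\omega\in\Omega$, the words $W(f,\psi)$ and $W(f',\psi')$ agree at $\pi_{f,a}(\omega)$ for at most $3d/p$ values of $a$.*
2. *If $(f,\psi)\ne(f',\psi')$, the two words agree on at most a fraction $3/p$ of $\Omega$.*

**Proof.** See Appendix B. □

Property 1 must hold for every $\omega$, because a cover is free to choose its columns. The construction uses Behrend's sphere [3], in the spirit of the induced matchings of Alon et al. [1]. It composes this with the linear sharing of a point function used in private information retrieval [7].

We call $W(f,\psi)$ *valid* if $\psi$ is satisfiable. Validity does not depend on the formulas that are to be packed.

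## 5. Local checks and the recovery of a word

### 5.1. Checking a word

We use the PCP theorem in its proximity form [4,12]. There is an absolute integer $C_0$ such that any satisfiable Boolean circuit can be transformed in polynomial time into a list of constraints, each on at most $C_0$ of its input variables and some auxiliary Boolean variables, with two properties.

- Every accepted input extends to an assignment satisfying all constraints.
- If an input has relative Hamming distance $\varepsilon$ from the accepted inputs, every extension violates at least a fraction $\varepsilon/C_0$ of the constraints.

A *check* $\gamma$ has $\kappa$ *slots*, each holding a Boolean variable. It also has a set of accepted strings in $\{0,1\}^\kappa$, a position $\mathrm{pos}(\gamma)\in\Omega$, and a decoding map $\mathrm{dec}_\gamma:\{0,1\}^\kappa\to\mathbb F_p^4$. For an assignment $g$, let $g|\gamma$ be the string of values in the slots.

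**Lemma 3.** *There are an absolute integer $C_1$, an integer $\kappa=O(\log p)$ independent of $h$, and a polynomial-time constructible family $\mathcal C=\mathcal C_0\times\Omega$ of at most $q^{C_1}$ checks, in which $\mathrm{pos}$ is the second coordinate, such that:*

1. *for every valid word $w$ there is an assignment $g$ for which every check $\gamma$ accepts $g|\gamma$ and decodes it to $w(\mathrm{pos}(\gamma))$;*
2. *for every assignment $g$ there is a valid word $w$ with*
$$\Pr_\gamma\big[\mathrm{dec}_\gamma(g|\gamma)\ne w(\mathrm{pos}(\gamma))\big]\le\kappa\,\Pr_\gamma\big[\gamma\text{ rejects }g|\gamma\big].$$

**Proof.** See Appendix C. □

The permutation $\pi_{f,a}$ acts on $\mathcal C$ through the second coordinate, and on tuples of checks coordinatewise.

### 5.2. Recovering a word from weak agreement

For $0<\delta<1$ put

$$\nu=\big\lceil(40(\kappa+1)^2/\delta)^2\big\rceil,\qquad r=\big\lceil20(\nu^2+4)/\delta^2\big\rceil.\tag{1}$$

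A *label* of $X=(\gamma_1,\dots,\gamma_r)\in\mathcal C^r$ is a tuple $\sigma=(\sigma_1,\dots,\sigma_r)$ in which $\gamma_z$ accepts $\sigma_z$ for every $z$. The label *matches* a word $w$ in coordinate $z$ if $\mathrm{dec}_{\gamma_z}(\sigma_z)=w(\mathrm{pos}(\gamma_z))$. We say that $w$ *explains* $(X,\sigma)$ if there are at least $r/2$ matches.

A *pattern* $\tau$ is a sequence of $\nu$ distinct coordinates from $[r]$, each paired with a slot from $[\kappa]$. Let $\mathcal P$ be the set of patterns. A pattern extracts a tuple $X[\tau]$ of variables and a string $\sigma[\tau]\in\{0,1\}^\nu$. We also allow a blank label $\bot$, which agrees with no string and matches no word.

**Lemma 4.** *Let $(X,\sigma)$ be a random pair in which $X$ is uniform on $\mathcal C^r$ and $\sigma$ is a label of $X$ or $\bot$. Let $\tau$ be an independent uniform pattern. Suppose that a map $G$ from $\nu$-tuples of variables to $\{0,1\}^\nu$ satisfies*

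$$\Pr\big[\sigma[\tau]=G(X[\tau])\big]\ge\delta .$$

*Then some fixed valid word explains $(X,\sigma)$ with probability at least $\delta^4/100$.*

**Proof.** See Appendix D. □

This is a decoding property of the kind studied in [14,23]. Our proof follows the direct product tests of [13,20].

### 5.3. Turning agreement into coverage

The last ingredient is Feige's partition system [16].

**Lemma 5.** *Let $k\ge2$ and $B=\lceil e^kk^2(\nu+k)\rceil$. There are maps $\chi_\zeta:[B]\to[k]$, for $\zeta\in\{0,1\}^\nu$, such that $[B]$ cannot be covered by at most $k(k-1)$ sets $\chi_\zeta^{-1}(z)$ with pairwise distinct strings $\zeta$.*

**Proof.** See Appendix E. □

## 6. Framework of the entire reduction

We now prove Proposition 1. The rows and pieces follow [16,22], with the expander-based degree reduction of [23]. The columns join these pieces according to Lemma 2.

### 6.1. Parameters

Put $k=\lceil\rho\rceil+2$ and $\delta=1/(2k^7)$, and choose a prime $p$ with $10^4k^{29}\le p\le2\cdot10^4k^{29}$. Take $\kappa$ from Lemma 3, $\nu$ and $r$ from (1), and $B$ from Lemma 5. Set

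$$\Delta=2\kappa rk^{14},\qquad h=C_1rs+1,\qquad d=hp^3,\qquad T=|I|=q^h.$$

We also need a $d_0$-regular multigraph on any given number of vertices, whose nontrivial normalized eigenvalues $\lambda$ satisfy $\lambda^2\le k^{-5}$. Adding loops to explicit constant-degree expanders and taking powers gives such graphs in polynomial time [2, Chapter 21]. We may take $d_0$ to be a power of two with $k\le d_0\le k^{O(1)}$.

The numbers $p,\kappa,\nu,r,\Delta,d_0$ are bounded by a fixed polynomial in $k$ and do not depend on $s$. The maps of Lemma 5 have constant size and can be found by exhaustive search.

### 6.2. Rows and columns

**Algorithm COMPOSE**

Input: formulas $\varphi_f$ of length $\ell$, for $f\in I$. Write $w_f=W(f,\varphi_f)$.

**Step 1 (sites and edges).** Let $V:=[d]\times\mathcal C^r\times\mathcal P^\Delta$ and $K:=|V|/d$. A *site* $v=(a,X,\boldsymbol\tau)\in V$ has $\Delta$ *edges*, one for each entry $\tau$ of $\boldsymbol\tau$. The *type* of that edge $e$ is $X[\tau]$, and for a label $\sigma$ of $X$ we write $\sigma[e]=\sigma[\tau]$. Let $E_b$ be the set of edges of type $b$.

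**Step 2 (blocks).** Place an expander on each nonempty set $E_b$, and index the neighbors of each of its members by $\mathbb F_{d_0}$. Fix distinct $\xi_1,\dots,\xi_k\in\mathbb F_{d_0}$. For every edge $e$ and all $\alpha,\beta\in\mathbb F_{d_0}$, create a *block* with members $e_1,\dots,e_k$, where $e_z$ is the neighbor of $e$ with index $\alpha+\beta\xi_z$.

**Step 3 (rows).** Create a row $(\Gamma,i)$ for every block $\Gamma$ and every $i\in[B]$.

**Step 4 (pieces).** For a site $v=(a,X,\boldsymbol\tau)$ and a label $\sigma$ of $X$, define the *piece* $S(v,\sigma)$. It contains the row $(\Gamma,i)$ if, for some $z$, the member $e_z$ of $\Gamma$ is an edge of $v$ and $\chi_{\sigma[e_z]}(i)=z$.

**Step 5 (columns).** Take any $f\in I$, $X\in\mathcal C^r$ and $\boldsymbol\tau\in\mathcal P^\Delta$. For each $a\in[d]$, take any label $\sigma^{(a)}$ of $\pi_{f,a}(X)$ that matches $w_f$ in all $r$ coordinates. For every such choice, create the column

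$$\bigcup_{a\in[d]}S\big((a,\pi_{f,a}(X),\boldsymbol\tau),\ \sigma^{(a)}\big),$$

and call $f$ its *index*.

### 6.3. Size of the instance

Each edge occurs $kd_0^2$ times as a member of a block. Hence a column has at most

$$d\cdot\Delta\cdot kd_0^2\cdot B\ \le\ s\,e^kk^{O(1)}\ \le\ s\,e^\rho\rho^C$$

rows, for an absolute constant $C$. The number of rows is $m=|V|\Delta d_0^2B=O(q^{C_1r})$, so $m^s\log m=o(q^h)=o(T)$. There are at most $TK2^{\kappa rd}$ columns, and the construction takes polynomial time. This proves part 1.

### 6.4. The satisfiable case

Suppose that $\varphi_f$ is satisfiable. Then $w_f$ is valid, and Lemma 3(1) gives an assignment $g$. For each of the $K$ pairs $(X,\boldsymbol\tau)$, take the column of index $f$ whose labels are read from $g$.

Each $\pi_{f,a}$ is a permutation, so every site occurs in one of these columns. All members of a block have the same type $b$, so they all receive the same string $\zeta$, namely the values of $g$ on $b$. The sets $\chi_\zeta^{-1}(1),\dots,\chi_\zeta^{-1}(k)$ cover the rows of the block. This proves part 2.

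### 6.5. The unsatisfiable case

Suppose that no $\varphi_f$ is satisfiable, but that there is a cover with at most $\rho K$ columns. Let $F(v)$ be the set of labels that its columns use at site $v$. Then

$$\sum_{v\in V}|F(v)|\le d\rho K\le(k-2)|V|.$$

**Many blocks contain an agreement.** Each member of a uniform random block is a uniform random edge. So the sum of $|F(v)|$ over the sites of its $k$ members has mean at most $k(k-2)$. By Markov's inequality, this sum is at most $k(k-1)$ for at least a fraction $1/k$ of the blocks.

For an edge $e$ of $v$, put $F(e)=\{\sigma[e]\mid\sigma\in F(v)\}$ if $|F(v)|\le k^2$, and $F(e)=\emptyset$ otherwise. By Lemma 5, each of the above blocks has $z\ne z'$ with $F(e_z)\cap F(e_{z'})\ne\emptyset$.

For fixed $z\ne z'$, the pair $(e_z,e_{z'})$ is distributed as two independent neighbors $e',e''$ of a uniform edge. There are fewer than $k^2/2$ unordered pairs $\{z,z'\}$, so

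$$\Pr[F(e')\cap F(e'')\ne\emptyset]\ge2k^{-3}.\tag{2}$$

**Agreement with a single map.** Let $\mu_b(\zeta)$ be the fraction of edges $e\in E_b$ with $\zeta\in F(e)$. Then $\sum_\zeta\mu_b(\zeta)\le k^2$. Given the type $b$, the eigenvalue bound shows that $\zeta\in F(e')\cap F(e'')$ with probability at most $\mu_b(\zeta)^2+k^{-5}\mu_b(\zeta)$.

Let $G(b)$ maximize $\mu_b$. Summing over $\zeta$ and using (2), we obtain

$$2k^{-3}\le k^2\big(\mathrm E\,\mu_b(G(b))+k^{-5}\big),$$

where $b$ is the type of a uniform edge. Thus $G(b)\in F(e)$ for at least a fraction $k^{-5}$ of the edges.

At each site $v$, choose the label $\sigma_v\in F(v)$ that agrees with $G$ on the most edges, and put $\sigma_v=\bot$ if $F(v)=\emptyset$. These labels agree with $G$ on at least a fraction $k^{-7}$ of all edges.

**Passing to a fresh pattern.** Fix $X$. For each of its at most $2^{\kappa r}+1\le e^{\kappa r}$ labels, including $\bot$, compare two quantities: its rate of agreement with $G$ on $\Delta$ independent patterns, and its rate of agreement on all of $\mathcal P$. By Hoeffding's maximal inequality, the largest excess of the first over the second has expectation at most $\sqrt{\kappa r/(2\Delta)}=\delta$.

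Hence, for a uniform site $v=(a,X,\boldsymbol\tau)$ and an independent pattern $\tau$,

$$\Pr\big[\sigma_v[\tau]=G(X[\tau])\big]\ge k^{-7}-\delta=\delta.$$

By Lemma 4, one valid word $w=W(f',\psi)$ explains the chosen label at no fewer than

$$\frac{\delta^4}{100}|V|=\frac{|V|}{1600k^{28}}\tag{3}$$

sites.

**No valid word explains so many labels.** Consider a column of the cover with index $f\ne f'$. Its labels match $w_f$ in every coordinate. By Lemma 2(1), in each coordinate at most $3d/p$ of them also match $w$. So $w$ explains at most $6d/p$ of its $d$ labels. All such columns together account for at most $6\rho|V|/p$ sites.

Now consider columns with index $f'$. Since $\psi$ is satisfiable, $\psi\ne\varphi_{f'}$. By Lemma 2(2), $w$ and $w_{f'}$ agree on at most a fraction $3/p$ of the positions. A label from such a column can be explained by $w$ only if at least half of the $r$ positions of its site are of this kind. By Markov's inequality, there are at most $6|V|/p$ such sites.

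The total is at most $6k|V|/p\le6|V|/(10^4k^{28})$, which is smaller than (3). This contradiction proves part 3 and completes the proof of Proposition 1. □

## 7. Conclusion

For columns of size at most $t$, the best ratio attainable with $O(m^s)$ columns is $(1+o(1))\ln(t/s)$ as $t/s\to\infty$, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. A static core built from one linear program attains this ratio. Randomization, re-encoding and feedback from an exact solver do not improve its leading term.

The lower bound is a worst-case statement with a large constant $C$, so it makes no prediction about the benchmark instances of [26]. It counts the total information given to the solver, and does not exclude methods that solve many small cores of large total size. It remains open to close the gap of order $\ln\ln(t/s)$, and to find the exact exponent for ratios close to one.

## Appendix A. Proof of Lemma 1

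Repeat the algorithm a constant number of times so that its error is at most $0.01$, and let it send its answer as a final message. The transcript $\Pi$ is determined by the messages sent to the solver, so it takes $2^{o(T)}$ values. It has polynomial length, since answers may be truncated at the running time.

Let $F$ be a nonempty set of unsatisfiable strings of length $\ell$. We construct a polynomial-size nondeterministic circuit that accepts at least half of $F$ and no satisfiable string. Start with all unsatisfiable strings and repeat on those not yet accepted. After at most $\ell+1$ repetitions, the disjunction of the circuits recognizes unsatisfiability, which proves the lemma.

Draw $\varphi_i^0,\varphi_i^1$, for $i\in[T]$, independently and uniformly from $F$. Run the algorithm on $(\varphi_i^{y_i})_{i\in[T]}$, where the $y_i$ are independent uniform bits. For every fixed choice of the $2T$ formulas, the mutual informations satisfy

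$$\sum_i\mathrm I(y_i;\Pi)\le \mathrm H(\Pi)=o(T).$$

By Pinsker's inequality, the total variation distance between the laws of $\Pi$ given $y_i=0$ and given $y_i=1$ has average $o(1)$, uniformly in $F$. Fix $i$ and all formulas except $\varphi_i^1$ so that its average over $\varphi_i^1$ is at most $0.005$.

Let $P$ be the law of $\Pi$ given $y_i=0$. For any string $\varphi$ of length $\ell$, let $P_\varphi$ be its law given $y_i=1$, with $\varphi$ in place of $\varphi_i^1$. Let $F'$ consist of those $\varphi\in F$ for which $P_\varphi$ is within distance $0.01$ of $P$. Then $|F'|\ge|F|/2$.

Call a transcript $\pi$ *strong* for $\varphi$ if it ends in "no" and $P_\varphi(\pi)\ge P(\pi)/2$. Call it *weak* if it ends in "no" and $P_\varphi(\pi)\ge P(\pi)/4$. For $\pi$ drawn from $P$:

- if $\varphi\in F'$, then $\pi$ is strong with probability at least $1-0.01-0.02$;
- if $\varphi$ is satisfiable, then $\pi$ is weak with probability at most $4P_\varphi(\text{no})\le0.04$.

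By the Chernoff and union bounds, there is a list of $O(\ell)$ transcripts of which a majority are strong for each $\varphi\in F'$, and a minority are weak for each satisfiable $\varphi$. Hard-wire this list, the numbers $P(\pi)$, the index $i$ and the fixed formulas.

For a listed $\pi$, the number $P_\varphi(\pi)$ is the fraction of choices of the remaining bits $y_j$ and the algorithm's coins that reproduce $\pi$ when its recorded answers are supplied. This condition can be tested in polynomial time without the solver.

The Goldwasser–Sipser protocol [19] certifies a lower bound on the size of such a set up to a factor two. After amplification, its public coins can be fixed for all $2^\ell$ inputs. This gives a polynomial-size nondeterministic circuit that accepts if $\pi$ is strong and rejects if $\pi$ is not weak. The required circuit guesses accepting computations for a majority of the list. □

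## Appendix B. Proof of Lemma 2

**Encoding one field element.** Let $D\ge4$ be least with $D^{D-3}\ge q$. Then $D^D=q^{1+o(1)}$ and $D=o(\log q)$. Choose a prime $P$ with $D^3<P\le2D^3$. For large $\ell$ we have $P>p$.

The vectors in $\{0,\dots,D-1\}^D$ have squared norms below $D^3$, so some $q$ of them have the same norm. Identify these vectors with the elements of $\mathbb F_q$ in any way. Two distinct chosen vectors satisfy $0\le\langle y,y'\rangle<\langle y,y\rangle<P$. Hence

$$\langle y,y'-y\rangle\ne0\quad\text{in }\mathbb F_P.\tag{B.1}$$

Every $u\in\mathbb F_P$ has three digits $u_1,u_2,u_3$ in base $2D$. Let $\mathcal Z$ be the set of $3\times2D$ matrices over $\mathbb F_p$, with columns indexed by digits. For $Z\in\mathcal Z$ put $Z(u)=(Z_{1,u_1},Z_{2,u_2},Z_{3,u_3})$. Let $J_u$ have ones in these three entries and zeros elsewhere.

On $\Omega_0=\mathbb F_P^D\times\mathcal Z$ define, for $\alpha,\beta\in\{0,\dots,p-1\}$,

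$$H_y(\xi,Z)=Z(\langle\xi,y\rangle),\qquad
\theta_{y,\alpha,\beta}(\xi,Z)=\big(\xi+\alpha y,\ Z+\beta J_{\langle\xi+\alpha y,\,y\rangle}\big).$$

Each $\theta_{y,\alpha,\beta}$ is a permutation of $\Omega_0$. We claim that, for $y\ne y'$ and every $(\xi,Z)$, the maps $H_y$ and $H_{y'}$ agree at $\theta_{y,\alpha,\beta}(\xi,Z)$ for fewer than $2p$ pairs $(\alpha,\beta)$.

Fix $\alpha$, and put $u=\langle\xi+\alpha y,y\rangle$ and $u'=\langle\xi+\alpha y,y'\rangle$. The two values are

$$Z(u)+\beta(1,1,1)\qquad\text{and}\qquad Z(u')+\beta J_u(u').$$

If $u\ne u'$, some component of $J_u(u')$ is zero, so the values agree for at most one $\beta$. By (B.1), the difference $u'-u=\langle\xi,y'-y\rangle+\alpha\langle y,y'-y\rangle$ vanishes for at most one $\alpha$. There are therefore at most $p+(p-1)$ agreeing pairs.

**Encoding $(f,\psi)$.** Fix distinct points $z_i\in\mathbb F_q$, for $i\in\mathbb Z_{hp}$. Let $Q$ be the least power of $p$ with $Q\ge p\ell$, and regard $\psi$ as a polynomial over $\mathbb F_Q$ of degree less than $\ell$ with coefficients 0 and 1. Put $\Omega=\mathbb Z_{hp}\times\Omega_0\times\mathbb F_Q^2$, and identify $[d]$ with the triples $a=(i',\alpha,\beta)$, where $i'\in\mathbb Z_{hp}$. With $\mathrm{Tr}$ denoting the trace to $\mathbb F_p$, define

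$$W(f,\psi)(i,\omega_0,\mu,\mu')=\big(H_{f(z_i)}(\omega_0),\ \mathrm{Tr}(\mu'\psi(\mu))\big),$$

$$\pi_{f,a}(i,\omega_0,\mu,\mu')=\big(i+i',\ \theta_{f(z_{i+i'}),\alpha,\beta}(\omega_0),\ \mu,\ \mu'\big).$$

We have $|\Omega|=hp\cdot P^Dp^{6D}Q^2=q^{5+o(1)}$. Each symbol is computed by field arithmetic and a lookup in the table of $q$ vectors. This gives the stated bounds on size and time.

Let $f\ne f'$. They agree at $z_{i+i'}$ for fewer than $h$ values of $i'$, and the claim applies to every other $i'$. So at most $hp^2+hp\cdot2p=3d/p$ values of $a$ give an agreement. This is property 1. Averaging over $\omega$ gives property 2 for $f\ne f'$, because each $\pi_{f,a}$ is a permutation.

If $\psi\ne\psi'$, then $\psi(\mu)=\psi'(\mu)$ for at most a fraction $1/p$ of the points $\mu$. At every other $\mu$, the traces agree for a fraction $1/p$ of the values $\mu'$. This completes property 2. □

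## Appendix C. Proof of Lemma 3

Encode each symbol by $L=4\lceil\log_2p\rceil$ bits. Consider the circuit whose input consists of a word $w$, a pair $(f,\psi)$ and a truth assignment. It accepts if $w=W(f,\psi)$ and the assignment satisfies $\psi$. For large $\ell$, it has size $q^{O(1)}$ with an absolute exponent, and at most $2L|\Omega|$ input bits.

Let $\mathcal C_0$ be its list of constraints from Section 5.1, and put $\kappa=2LC_0$. A check in $\mathcal C_0\times\Omega$ reads the variables of its constraint and the $L$ bits at its position, repeating variables to fill $\kappa$ slots. It accepts if the constraint holds. It decodes the $L$ bits, with unused encodings mapped arbitrarily. Property 1 is immediate.

For property 2, take an accepted input nearest to the input part of $g$, say at relative distance $\varepsilon$, and let $w$ be its word. At most $2L|\Omega|\varepsilon$ positions decode differently from $w$. At least a fraction $\varepsilon/C_0$ of the checks reject. The inequality follows. □

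## Appendix D. Proof of Lemma 4

Write $b=X[\tau]$, and let $\mathcal A$ be the event $\sigma[\tau]=G(b)$. Put $\varepsilon=\nu^{-1/2}$. By (1), $\nu\le r/20$ and $20(\kappa+1)^2\varepsilon\le\delta/2$.

**An assignment for each $b$.** Extend $\tau$ by a uniform unused coordinate $z$ and a uniform slot. Let $y$ be the variable in that slot, and let $\beta$ be the bit that $\sigma$ gives it. For $i\in\{0,1\}$ put

$$\mu_i(b,y)=\Pr[\mathcal A,\ \beta=i\mid b,y],$$

and let $g_b(y)$ be a value of $i$ that maximizes $\mu_i(b,y)$.

Given $(b,y)$, draw two independent copies of the string that $\sigma$ gives to the extended pattern. The joint law of the $\nu+1$ variables and the two strings is invariant under a simultaneous permutation of the $\nu+1$ places. So the probability that both strings are non-blank and differ exactly in the last place is at most $1/(\nu+1)$. It follows that $2\,\mathrm E[\mu_0\mu_1]\le1/(\nu+1)$, and

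$$\Pr[\mathcal A,\ \beta\ne g_b(y)]=\mathrm E\min\{\mu_0,\mu_1\}\le\sqrt{\mathrm E[\mu_0\mu_1]}\le\varepsilon.$$

Summing over the slots gives

$$\Pr[\mathcal A,\ \sigma_z\ne g_b|\gamma_z]\le\kappa\varepsilon.\tag{D.1}$$

**A valid word for each $b$.** Given $\tau$ and the checks in its coordinates, the other $r-\nu$ checks are independent and uniform. The standard deviation of an empirical frequency among them is at most $\varepsilon$. Hence, for any sets $\mathcal H_b\subseteq\mathcal C$,

$$\Big|\Pr[\mathcal A,\ \gamma_z\in\mathcal H_b]-\mathrm E\big[1_{\mathcal A}\,|\mathcal H_b|/|\mathcal C|\big]\Big|\le\varepsilon.\tag{D.2}$$

Let $w_b$ be the valid word that Lemma 3(2) assigns to $g_b$, and let $\mathrm{rej}(b)$ be the fraction of checks that reject $g_b$. Since $\gamma_z$ accepts $\sigma_z$, (D.1) and (D.2) give $\mathrm E[1_{\mathcal A}\,\mathrm{rej}(b)]\le(\kappa+1)\varepsilon$.

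Now apply (D.2) to the checks at which $g_b$ decodes differently from $w_b$. Together with Lemma 3(2) and (D.1), this yields

$$\Pr[\mathcal A,\ \sigma\text{ does not match }w_b\text{ in }z]\le\kappa(\kappa+1)\varepsilon+\varepsilon+\kappa\varepsilon=(\kappa+1)^2\varepsilon.$$

Let $\mathcal B$ be the event that $\sigma$ matches $w_b$ in at least $0.9r$ coordinates. If $\mathcal A$ holds and $\mathcal B$ fails, there are at least $r/20$ mismatches outside $\tau$. Therefore

$$\Pr[\mathcal B]\ge\delta-20(\kappa+1)^2\varepsilon\ge\delta/2.$$

**One word for many $b$.** Draw a second independent pattern $\tau'$ for the same $(X,\sigma)$, and define $b'$ and $\mathcal B'$ accordingly. By the Cauchy–Schwarz inequality, $\Pr[\mathcal B\cap\mathcal B']\ge\delta^2/4$. Let $\mathcal D$ be the event that the two patterns use disjoint coordinates. It fails with probability at most $\nu^2/r$.

Condition on two disjoint patterns and the checks in their coordinates, and suppose that $w_b\ne w_{b'}$. By Lemma 2(2), these words differ on at least half of $\Omega$. The number of remaining coordinates of $X$ at whose positions they differ is binomial, with mean at least $0.45r$ and variance at most $r/4$. The event $\mathcal B\cap\mathcal B'$ forces this number to be at most $0.2r$, which has probability at most $4/r$ by Chebyshev's inequality. Hence

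$$\Pr[\mathcal D,\ \mathcal B,\ w_b=w_{b'}]\ge\delta^2/4-(\nu^2+4)/r\ge\delta^2/5.\tag{D.3}$$

Given only $\mathcal D$, the tuples $b$ and $b'$ are independent, and each has the original law of $b$. Words $w$ with $\Pr[w_b=w]<\delta^2/10$ therefore contribute at most $\delta^2/10$ to (D.3). There are at most $10/\delta^2$ other words. One of them satisfies $\Pr[\mathcal B,\ w_b=w]\ge\delta^4/100$, and on this event $w$ explains $(X,\sigma)$. □

## Appendix E. Proof of Lemma 5

Choose all values $\chi_\zeta(i)$ independently and uniformly. A fixed collection of at most $k(k-1)$ sets with distinct strings $\zeta$ misses a given point with probability at least $(1-1/k)^{k(k-1)}\ge e^{-k}$. It therefore covers $[B]$ with probability at most $\exp(-Be^{-k})\le\exp(-k^2(\nu+k))$.

The number of collections is at most $(k2^\nu+1)^{k(k-1)}<\exp(k^2(\nu+k))$. So with positive probability none of them covers $[B]$. □
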